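# The Exact Memory–Robustness Exponent of Deterministic Online Consolidation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a regression dataset is too large to load, one can fit each mini-batch separately and consolidate the estimates as they arrive. Zhang, Zhao, Boedihardjo and Lu do this with a fixed window of estimates, but their online guarantee covers one update of a window whose majority is accurate. This paper determines how many of $N$ estimates may be corrupted, in arbitrary positions, when memory is fixed. The other estimates lie anywhere within an unknown distance $\epsilon$ of the true coefficients, and the error must be at most a finite multiple of $\epsilon$. We consider deterministic one-pass algorithms with finitely many control states and semialgebraic, or more generally o-minimal, updates. In dimension $p$ with $p+k$ real registers, for fixed $p,k\ge1$, the answer is $\Theta(N^{1-1/(2k)})$. With a fixed window of $m\ge2$ estimates it is $\Theta(N^{1-1/(2m-2)})$, attained with error $O(m)\epsilon$ by comparing distances alone.

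## I. Introduction

Large datasets often arrive in mini-batches, and corruption need not be spread evenly among them. Some batches may yield useless estimates however robustly they are fitted. Zhang et al. [1] address this by *robust consolidation*. Their distributed algorithm, DRLR, has error at most $5\epsilon$ when most batch estimates have error at most $\epsilon$. Their online algorithm, ORLR, keeps $m$ estimates and replaces one whenever a batch arrives. They bound its error after one update by $5\epsilon+4\epsilon/(\lfloor m/2\rfloor+1)$. Neither consolidation rule needs to know $\epsilon$.

It is natural to hope that a window can match the distributed guarantee over a whole stream. ORLR does not, since $\lfloor m/2\rfloor+1$ corrupted batches can capture it forever (Section VI). Deciding how much a redesign can gain raises three difficulties. 1) **Memory need not consist of data points.** Registers may hold averages, moments or gradient iterates. 2) **The accurate scale is unknown.** A tight cluster may be the accurate majority or a small group of outliers. 3) **Early evidence must outlive its data.** A candidate has to be defended after the batches that supported it are gone.

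For deterministic one-pass algorithms with o-minimal updates, unknown $\epsilon$ and worst-case accurate estimates, the contributions are as follows.

- **Proving a lower bound for every memory size and dimension.** With $p+k$ registers and $k\ge1$, fewer than $(4k+2)N^{1-1/(2k)}$ corrupted estimates can be tolerated, whatever finite error factor is allowed. No equivariance is assumed.
- **Attaining the exponent.** For large $N$, the same memory tolerates $\lfloor N^{1-1/(2k)}/(34(k+1))\rfloor$ corrupted estimates, with error $O(k\sqrt p)\epsilon$. Thus the dimension costs exactly $p$ registers, and the remaining registers determine the exponent.
- **Determining the limit of fixed windows.** The best tolerance of a window of $m\ge 2$ estimates is $\Theta(N^{1-1/(2m-2)})$ for fixed $m$. A matching algorithm has error $44m\epsilon$ in every metric space.

Section II reviews earlier work and Section III defines the model. Section IV gives the algorithms, and Section V proves both bounds. Section VI presents examples, and Section VII concludes.

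## II. Related Work

The relevant work falls into two groups.

**Robust consolidation:** Selecting an estimate close to a majority goes back to Nemirovsky and Yudin [2]. Hsu and Sabato [3] formulated the scale-free guarantee used here, and Minsker [4] analyzed the geometric median. Cambus et al. [5] study a related enclosing-ball guarantee. These rules have access to all the estimates. The online algorithm in [1] restricts memory but is not analyzed over a whole stream.

**Medians with limited storage:** The remedian [6] stores $jb$ values and breaks down with $\lceil b/2\rceil^j$ outliers among $b^j$, so its storage grows with the stream. On the line, the summary of Greenwald and Khanna [7] tolerates a constant fraction using $O(\log N)$ stored values. The closest lower bound is due to Cormode and Veselý [8]: deterministic comparison-based quantile summaries with small rank error $\delta N$ need $\Omega(\delta^{-1}\log(\delta N))$ items. It does not cover arithmetic on registers or the much weaker goal of bounded error. Constant memory suffices for approximate medians in random order [9], and a constant number of words suffices over a bounded integer universe [10]. We know of no earlier determination of the tolerance at a fixed memory size.

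Our proofs borrow the nested-interval adversary of [8] and the idea of a work function from online algorithms [11]. Bounding the number of scales by a dimension is familiar in valuation theory [12]. The candidate-and-vote routines are in the spirit of [2] and of Boyer and Moore [13].

## III. Problem Formulation

Batch estimates $\beta_1,\dots,\beta_N\in\mathbb R^p$ arrive one at a time. Given the true coefficients $\beta_*$ and $\epsilon\ge0$, write $\mathrm{err}(x)=\|x-\beta_*\|$. An estimate is *good* if its error is at most $\epsilon$, and *bad* otherwise.

**Definition 1 (Tolerance).** An algorithm *tolerates* $f$ if there is a finite $C$ such that its output has error at most $C\epsilon$ for every stream, $\beta_*$ and $\epsilon$ with at most $f$ bad estimates. The algorithm and $C$ may depend on $N$, $f$, $p$ and the memory size.

Fix an o-minimal expansion of the real field, that is, one whose definable subsets of $\mathbb R$ are finite unions of points and intervals. The basic example is the class of semialgebraic sets. It permits arithmetic, comparisons, roots and exact minimization, including geometric medians. One may also permit $\exp$ and $\log$ [14]. Extracting unboundedly many digits of a real number is excluded.

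**Definition 2 (Online Algorithm).** An algorithm with $K$ *registers* has states in $Q\times\mathbb R^K$, where $Q$ is any finite set and includes a clock. It starts in a fixed state $\sigma_0$, updates by $\sigma_t=U(\sigma_{t-1},\beta_t)$, and outputs $F(\sigma_N)$. The maps $U$ and $F$ are definable. It is an *$m$-window algorithm* if its registers hold only copies of at most $m$ past inputs.

An update sees the state and the new input together. Only what is retained between inputs counts as memory.

## IV. Methodology

The routines below use only distances and the triangle inequality, so they work in every metric space.

### A. Contraction

The first routine improves a stored point $z$ using one further slot.

**Algorithm 1: CONTRACT$(z;s,a,\eta)$.** Here $s\ge1$ and $a\ge2$ are integers, $0<\eta\le1$, and $L=\lceil\log_a(2s)\rceil$. The routine keeps $z$ and reads exactly $8as$ inputs.

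1. Start a *trial*: store the next input as the candidate $x$, and let $r=\|x-z\|$.
2. In phase $j=1,\dots,L$, read $a^j$ inputs. An input *supports* $x$ if its distance from $x$ is at most $j\eta r/(4L)$.
3. If fewer than half of a phase support $x$, start a new trial.
4. Return the first candidate that passes all phases, skipping any remaining inputs. If none does within the budget, return $z$.

### B. Nested Consolidation

Fix $m\ge2$ and an integer $b\ge2$, and put
$$s_\ell=b^{2\ell-3},\qquad T=33m\,b^{2m-2},\qquad \rho_t=8^{t-T-1},\qquad \eta=\rho_0/4 .$$
A fence keeps a subroutine near one point, at the cost of one slot.

**Definition 3 (Fence).** Consider a subroutine that reads at most $T$ inputs and stores at least one of them from its first input onward. To run it *inside the fence* $(z,x)$, keep $z$ and treat the $t$-th input $y$ as follows. Let $w=x$ if $t=1$, and otherwise let $w$ be a point stored by the subroutine. Deliver $y$ if $\|y-w\|\le3\rho_{t-1}\|w-z\|$, and deliver a copy of $w$ otherwise. The separate copy of $x$ is dropped after the first delivery.

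**Algorithm 2: NEST$_\ell$, for $2\le \ell\le m$.**

For $\ell=2$, read $b$ blocks, each consisting of a challenger and $2b-1$ voters. The first challenger becomes the champion. In each later block, every voter chooses the nearer of champion and challenger, with ties going to the champion. The winner is kept. Return the final champion.

For $\ell\ge3$, store the first input as $z$, perform $b$ of the following *rounds*, and return $z$.

1. Set $x\leftarrow\mathrm{CONTRACT}(z;s_\ell,2,\eta)$.
2. Perform $b$ *steps*. In each step, inside a single fence $(z,x)$, compute $z'\leftarrow\mathrm{NEST}_{\ell-1}$ and then $x'\leftarrow\mathrm{CONTRACT}(z';bs_{\ell-1},2,\eta)$. Then set $(z,x)\leftarrow(z',x')$.
3. Set $z\leftarrow x$.

By induction, NEST$_\ell$ stores at most $\ell$ inputs. The number $T_\ell$ of inputs it reads satisfies $T_2=2b^2$ and $T_\ell=1+b^2T_{\ell-1}+32b^{2\ell-2}$. Hence $T_\ell\le33\ell\,b^{2\ell-2}\le T$.

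## V. Theoretical Analysis

The recovery guarantee is Theorem 4 and the matching lower bound is Theorem 9.

### A. Recovery

**Lemma 1.** *If CONTRACT reads fewer than $s$ bad inputs, its output has error at most $\max\{\eta\,\mathrm{err}(z),\,11L\epsilon/\eta\}$.*

*Proof.* A successful candidate $x$ has at least $s$ supporters in phase $L$, so one of them is good. Thus
$$\mathrm{err}(x)\le\epsilon+\tfrac\eta4\big(\mathrm{err}(x)+\mathrm{err}(z)\big),$$
which gives $\mathrm{err}(x)\le\frac43\epsilon+\frac\eta3\mathrm{err}(z)\le\max\{\eta\,\mathrm{err}(z),2\epsilon\}$. It remains to show that some trial succeeds when $\mathrm{err}(z)>11L\epsilon/\eta$.

Regard the candidate as the sole supporter in a phase $0$. If a good input supports it in some phase, then $\mathrm{err}(z)\le\epsilon+5r/4$, so $\eta r/(4L)\ge2\epsilon$. Every good input of the next phase then supports it as well.

Therefore, if a trial fails in phase $j$, either all supporters in phase $j-1$ or all nonsupporters in phase $j$ are bad. The trial contains at least $a^{j-1}/2$ bad inputs and has length at most $2a^j$. So the failed trials use fewer than $4as$ inputs in total. Any one trial uses at most $2a^L<4as$ inputs, so the budget cannot expire without a success. ∎

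**Lemma 2.** *Inside a fence $(z,x)$ with $r=\|z-x\|$, every delivered point is within $r/8$ of $x$. Every input within $\rho_0r$ of $x$ is delivered unchanged.*

*Proof.* Suppose $x$ and the earlier deliveries lie within $\rho_{t-1}r\le r/8$ of $x$. Then $7r/8\le\|w-z\|\le9r/8$. The next delivery lies within $(1+27/8)\rho_{t-1}r\le\rho_tr$ of $x$, which proves the first claim by induction. If $\|y-x\|\le\rho_0r$, then $\|y-w\|\le2\rho_{t-1}r\le3\rho_{t-1}\|w-z\|$. ∎

**Lemma 3.** *Let $M=11T/\eta^2$. If NEST$_\ell$ reads fewer than $s_\ell$ bad inputs, its output has error at most $M\epsilon$.*

*Proof.* For $\ell=2$, some challenger is good. The winner of each contest receives a good vote, so its error exceeds the loser's by at most $2\epsilon$. The final error is at most $(2b+1)\epsilon\le M\epsilon$.

Let $\ell\ge3$. Call a pair $(z,x)$ *tight* if $\mathrm{err}(x)\le\eta\max\{\mathrm{err}(z),M\epsilon\}$. By Lemma 1 and $L\le T$, the first pair of every round is tight. Let $r=\|z-x\|$. Tight pairs have two properties.

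(i) *If $\mathrm{err}(z)\le M\epsilon$, the round ends with error at most $M\epsilon$.* By Lemma 2, a step moves $x$ by at most $r/8$ and replaces $r$ by at most $r/4$. The rest of the round therefore moves $x$ by at most $r/6$. The final error is at most $(\eta+(1+\eta)/6)M\epsilon\le M\epsilon$.

(ii) *If $\mathrm{err}(z)>M\epsilon$, the fence delivers all good inputs unchanged.* Here $r\ge\mathrm{err}(z)/2$. A good input lies within $\epsilon+\eta\,\mathrm{err}(z)\le2\eta\,\mathrm{err}(z)\le\rho_0r$ of $x$, so Lemma 2 applies.

Some round contains fewer than $bs_{\ell-1}$ bad inputs, and some step of that round contains fewer than $s_{\ell-1}$. Suppose (i) applies to no pair in this round. Then (ii) and Lemma 1 show successively that all its pairs are tight and that its fences create no new bad inputs. In the chosen step, induction gives $\mathrm{err}(z')\le M\epsilon$, so (i) applies to $(z',x')$, a contradiction.

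Thus this round ends with error at most $M\epsilon$. By (i), so does every later round. ∎

**Theorem 4 (Recovery Property).** *Fix $m\ge2$ and $p,k\ge1$. For all sufficiently large $N$, the following semialgebraic algorithms exist.*

1. *An $m$-window algorithm that tolerates $\lfloor N^{1-1/(2m-2)}/(34m)\rfloor$, with error at most $44m\epsilon$. The same algorithm works in every metric space.*
2. *An algorithm on $\mathbb R^p$ with $p+k$ registers that tolerates $\lfloor N^{1-1/(2k)}/(34(k+1))\rfloor$, with error at most $44(k+2)\sqrt p\,\epsilon$.*

*Proof.* To tolerate $f$, let $s=f+1$ and $b=\lceil s^{1/(2m-3)}\rceil$. Run NEST$_m$ to obtain error at most $M\epsilon$.

Now take $a=\lceil(2s)^{1/(2m)}\rceil$, so that $L\le2m$. If the current error is at most $C\epsilon$ with $C\ge11L$, then CONTRACT with parameters $s$, $a$ and $\sqrt{11L/C}$ reduces the bound to $\sqrt{11LC}\,\epsilon$. After $\lceil\log_2\log_2M\rceil=O(\log f)$ calls, the bound is at most $22L\epsilon\le44m\epsilon$. These calls read $O(f^{1+1/(2m)}\log f)$ inputs. The total number of inputs read is therefore at most
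$$(33m+o(1))\,f^{1+1/(2m-3)}. \tag{1}$$
For the value of $f$ in part 1, this is at most $(33/34+o(1))N$. Any remaining inputs are ignored.

For part 2, estimate the coordinates one after another on disjoint parts of the stream, keeping each answer in one register. Use a window of $k+2$ scalars for each of the first $p-1$ coordinates, and a window of $k+1$ for the last. At most $p+k$ registers are ever occupied. By (1), the first $p-1$ coordinates take $o(N)$ inputs and the last takes at most $(33/34+o(1))N$. Each coordinate has error at most $44(k+2)\epsilon$. ∎

### B. Lower Bound

Fix an algorithm with $K=p+k$ registers, where $k\ge0$. Set $F=0$ on states before time $N$. We use three standard o-minimal facts [15, Chapters 3–4]:

- Definable sets admit cell decompositions.
- The finite sets in a definable family have uniformly bounded size.
- A definable family of finite sets with $j$ real parameters has a union of dimension at most $j$.

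**What a state knows.** For a reachable state $\sigma$ and an integer $c\ge0$, let $g_c(x)=g_c(\sigma,x)$ be the infimum of the radii $u\ge0$ for which *some* input sequence leading to $\sigma$ has at most $c$ entries farther than $u$ from $x$. These functions are definable, 1-Lipschitz in $x$, nonincreasing in $c$, and zero for $c\ge N$. Tolerating $f$ implies that every final state satisfies
$$\|F(\sigma)-x\|\le C\,g_f(\sigma,x)\qquad\text{for all }x. \tag{2}$$

**Definition 4 (Known Points and Lengths).** The set $P=P(\sigma)$ of *known points* consists of $0$, $F(\sigma)$, and every point that, for some $c$, minimizes $(g_c(x),x_1,\dots,x_p)$ lexicographically over an open ball containing it. The *known lengths* are
$$\Lambda(\sigma)=\{\,\|v-v'\|,\ |v_i|,\ g_c(v)\ :\ v,v'\in P,\ i\le p,\ c\le N\,\}.$$
For $u\ge0$, let $\varphi_{c,v}(u)=\min_{\|x-v\|=u}g_c(x)$, which is continuous in $u$. Let $\Lambda(\sigma,u)$ consist of $\Lambda(\sigma)$, the number $u$, and all $\varphi_{c,v}(u)$ with $v\in P$.

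Each minimizer in this definition is the unique minimizer over some rational ball. So $P$ is countable and definable, hence finite, with size bounded independently of $\sigma$. Moreover:

$(*)$ If a closed ball centered at $x$ misses $P$, its boundary contains a point $x'$ with $g_c(x')\le g_c(x)$.

Indeed, the lexicographic minimizer over that ball cannot be an interior point.

To have infinitely many well-separated scales, we work in a nonprincipal ultrapower $\mathbb R^*$ of the fixed structure. By Łoś's theorem, first-order statements about the algorithm remain true there. These include (2), $(*)$, the bound on $|P|$, and the intermediate value theorem for $\varphi_{c,v}$.

**Lemma 5 (Few Scales).** *There are positive elements $r_\gamma\in\mathbb R^*$, indexed by real $\gamma\in(0,1)$, with $r_{\gamma'}/r_\gamma$ infinite for $\gamma<\gamma'$, such that the following holds. Define*
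$$\mathrm{sc}(u)=\sup\big(\{0\}\cup\{\gamma:r_\gamma\le u\}\big)\in[0,1].$$
*Then $\mathrm{sc}$ takes at most $K$ values in $(0,1)$ on each $\Lambda(\sigma)$, and at most $K+1$ such values on each $\Lambda(\sigma,u)$.*

*Proof.* Over $\mathbb R$, let $E_1$ be the set of $(K+1)$-tuples drawn from a single $\Lambda(\sigma)$. Let $E_2$ be the set of $(K+2)$-tuples drawn from a single $\Lambda(\sigma,u)$. Their dimensions are at most $K$ and $K+1$, so $E=(E_1\times\mathbb R)\cup E_2$ has empty interior. The top cell of a decomposition partitioning $E$ is open, and hence misses $E$. It has the form
$$V=\{u_1>h_1,\ u_2>h_2(u_1),\ \dots,\ u_{K+2}>h_{K+2}(u_1,\dots,u_{K+1})\},$$
where each $h_j$ is $-\infty$ or is continuous on the preceding projection of $V$.

We choose reals $R_1<R_2<\cdots$. A *box of order $j$* is a product of $j$ disjoint closed intervals, in increasing order, with endpoints among the $R_i$. Take $R_1>\max\{1,h_1\}$. Take $R_{i+1}\ge(i+1)R_i$ larger than $h_{j+1}$ on every box of order $j\le K+1$ built from $R_1,\dots,R_i$. By induction, these finitely many compact boxes lie in the corresponding projections of $V$, so the choice is possible. All boxes of order $K+2$ lie in $V$ and miss $E_2$. All boxes of order $K+1$ miss $E_1$, since they extend to boxes of order $K+2$.

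Let $r_\gamma$ be the class of the sequence $(R_{\lceil\gamma i\rceil})_{i\ge1}$. Elements with distinct scales in $(0,1)$ lie in disjoint intervals of the form $[r_\gamma,r_{\gamma'}]$. Łoś's theorem now gives both bounds. ∎

The *known scales* of $\sigma$ are the values in $(0,1)$ of $\mathrm{sc}$ on $\Lambda(\sigma)$. The map $\mathrm{sc}$ is nondecreasing, is unchanged by positive real factors, and satisfies $\mathrm{sc}(r_\gamma)=\gamma$. Hence $d(x,x')=\mathrm{sc}\|x-x'\|$ satisfies the ultrametric inequality. Write $G_c(x)=\mathrm{sc}(g_c(x))$. The definition of $g_c$ and $(*)$ give three rules.

- **(F1)** $G_c(x')\le\max\{G_c(x),d(x,x')\}$, and $G_c$ is nonincreasing in $c$.
- **(F2)** After an input $y$, we have $G^{\rm new}_{c+1}(x)\le G_c(x)$ and $G_c^{\rm new}(x)\le\max\{G_c(x),d(x,y)\}$.
- **(F3)** If $0<\delta<d(x,P)$, some $x'$ has $d(x,x')=\delta$ and $G_c(x')\le G_c(x)$.

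**The adversary's game.** The adversary wants a point that explains almost all the inputs at a scale much smaller than its distance from every known point.

**Definition 5 (Hidden and Backed Points).** An *arena* is a triple $(B,\alpha,\omega)$ with $0<\alpha<\omega<1$ and $B=\{x:d(x,x_0)<\omega\}$ for some $x_0$. A point $x\in B$ is *hidden at cost $c$* if
$$\max\{\alpha,G_c(x)\}<\min\{\omega,d(x,P)\}. \tag{3}$$
A *game with base cost $c_0$* starts when some point is hidden at cost $c_0$, and uses only inputs in $B$. In such a game, $x\in B$ is *backed at cost $c$* by $v\in B$ if
$$\max\{\alpha,G_c(x),G_{c_0}(v)\}<\min\{\omega,d(x,P),d(x,v)\}. \tag{4}$$

A backed point is hidden. By (F1) and (F2), throughout a game
$$G_{c_0}(v)<\omega\qquad\text{for all }v\in B. \tag{5}$$

**Lemma 6.** *If a point is hidden at cost $c$, then after any one input some point is hidden at cost $c+1$.*

*Proof.* Choose $\mu<\nu$ strictly between the two sides of (3). For each $\delta\in(\mu,\nu)$, take a point $x_\delta$ from (F3). These points lie in $B$ at mutual distances greater than $\mu$, and after the input they satisfy $G_{c+1}<\mu$. Each of the finitely many new known points is within $\mu$ of at most one of them. So some $x_\delta$ is hidden. ∎

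**Lemma 7.** *In a game, suppose that no known scale lies in $(\lambda,\omega)$, where $\alpha\le\lambda<\omega$. If $c\ge c_0$ and $x_1,x_2\in B$ satisfy $G_c(x_i)\le\lambda<d(x_1,x_2)$, then some point is backed at cost $c$.*

*Proof.* Suppose there is $v\in P\cap B$. Since $g_{c_0}(v)$ is a known length, (5) gives $G_{c_0}(v)\le\lambda$. Likewise, all of $P\cap B$ lies within $\lambda$ of $v$. Some $x_i$ has $d(x_i,v)>\lambda$, and therefore $d(x_i,P)>\lambda$. This point is backed by $v$.

If $P\cap B$ is empty, then any $x\in B$ is hidden at cost $c_0$ by (5). Applying (F3) with $\max\{\alpha,G_{c_0}(x)\}<\delta<\omega$ gives a point that backs it. ∎

Call a state *$q$-loaded* for an arena if it has at least $K-q$ known scales outside $(\alpha,\omega)$. Fix an integer $b\ge2$ and define
$$D_q=2b(b^2+b+1)^{q-1},\qquad H_0(t)=1,\qquad H_q(t)=\frac{2qt}{b}+D_q-1\quad(q\ge1).$$

**Lemma 8 (Adversary).** *For every $q\ge0$ and every game, there is a strategy $S_q$ with the following property for all $t\ge0$. If the states after its first $t$ inputs are all $q$-loaded, then after $t$ inputs some point is hidden at cost at most $c_0+H_q(t)$.*

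*Proof.* We use induction on $q$. We may assume that the states reached are $q$-loaded, since nothing is claimed once this fails.

The strategy proceeds in *epochs*. An epoch starts with a point $x$ that is hidden, or backed by some $v$, at a cost $c\ge c_0$. Choose $\alpha'<\omega'<\delta$ strictly between the two sides of (3), or of (4) in the backed case. Let $B'=\{y:d(x,y)<\omega'\}$. Then $x$ is hidden at cost $c$ in the smaller arena $(B',\alpha',\omega')$. Any point hidden in that arena is also hidden in the original one.

For $q\ge1$, play $S_{q-1}$ in the smaller arena with base cost $c$. For $q=0$, input $x$. End the epoch after the first input that leaves no known scale in $[\omega',\omega)$, and let $\tau\ge1$ be its length. For $q=0$, Lemma 5 forces $\tau=1$. For $q\ge1$, the states after the first $\tau-1$ inputs are $(q-1)$-loaded for the smaller arena, so the induction hypothesis applies to them.

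At the end of the epoch, four options are available.

**(a)** *If $q\ge1$, some point is hidden at cost at most $c+H_{q-1}(\tau-1)+1$.* This follows from induction and Lemma 6.

**(b)** *Some point is backed at cost $c+\tau$.* At the start of the epoch, (F3) gives $\bar x$ with $d(x,\bar x)=\delta$ and $G_c(\bar x)<\alpha'$. At the end, both $x$ and $\bar x$ have $G_{c+\tau}<\alpha'$ by (F2). Apply Lemma 7 with $\lambda=\omega'$.

**(c)** *If $x$ was backed, some point is backed at cost $\max\{c,c_0+\tau\}$.* All inputs of the epoch lie in $B'$, so at its end $G_c(x)<\omega'$. Also $G_{c_0+\tau}(v)<\alpha'$ and $d(x,v)>\omega'$. Apply Lemma 7 with $\lambda=\omega'$.

**(d)** *If $q=1$, some point is backed at cost $c+2$.* For $\tau=1$, use (b). Otherwise consider the state $\sigma$ just before the last input. It has $K$ known scales outside $(\alpha',\omega')$, and $S_0$ provides a point $x_1$ hidden at cost $c+1$ in the smaller arena. Choose $\mu$ with
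$$\max\{\alpha',G_{c+1}(x_1)\}<\mu<\min\{\omega',d(x_1,P)\}.$$

We claim that, for every $\delta'<\omega'$ close enough to $\omega'$, some $x_2$ has $d(x_1,x_2)=\delta'$ and $G_{c+1}(x_2)\le\mu$. If $d(x_1,P)\ge\omega'$, this is (F3). Otherwise take $w\in P$ with $\mu<d(x_1,w)<\delta'<\omega'$, and write $\varphi=\varphi_{c+1,w}$. We have $\varphi(\|x_1-w\|)<r_\mu$. If $\varphi(r_{\delta'})>r_\mu$, then $\varphi(u)=r_\mu$ for some $u$ between $\|x_1-w\|$ and $r_{\delta'}$. The scales $\mu$ and $\mathrm{sc}(u)$ are distinct and lie in $(\alpha',\omega')$. So $\Lambda(\sigma,u)$ has $K+2$ scales in $(0,1)$, contrary to Lemma 5. Hence $\varphi(r_{\delta'})\le r_\mu$, and a point attaining this minimum serves as $x_2$.

After the last input, choose $\lambda\in[\mu,\omega')$ with no known scale in $(\lambda,\omega)$, and take $\delta'>\lambda$ in the claim. Both $x_1$ and $x_2$ now have $G_{c+2}\le\mu$. Lemma 7 proves (d).

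It remains to choose among these options. Let $e=c-c_0$ be the excess cost between epochs, initially $0$, and let $t$ be the elapsed time.

*Case $q=0$.* Use (b) after the first epoch and (c) thereafter. Then $e=1$ after every input.

*Case $q=1$.* Use (d) after the first epoch. Afterwards use (c) if $\tau\le b$, and (d) otherwise. Between epochs, $e\le b+2t/b$. Within an epoch, $S_0$ adds at most $1$. Since $b+1\le D_1-1$, the claim follows.

*Case $q\ge2$.* Put $D=D_{q-1}$ and $\rho=2(q-1)/b$. Mark the current point as *backed* if it came from (b) or (c), and as *unbacked* otherwise. Use (b) if the starting point was unbacked and $\tau\le bD$. Use (c) if it was backed and $\tau\le b^2D$. In all other cases use (a). Consider
$$\Phi=\max\{e,b^2D\}+bD\cdot\mathbf 1[\text{unbacked}].$$

Options (b) and (c) do not increase $\Phi$. From an unbacked start, (a) increases it by at most $\rho\tau+D\le(\rho+1/b)\tau$. From a backed start, the increase is at most $\rho\tau+D+bD\le(\rho+2/b)\tau$. Thus between epochs
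$$e\le(b^2+b)D+2qt/b.$$
After $t'$ inputs of an unfinished epoch, $S_{q-1}$ adds at most $\rho t'+D-1$. The total is at most $H_q(t+t')$. ∎

**Theorem 9 (Limit of Online Consolidation).** *Let $p,k,N\ge1$. If an algorithm of Definition 2 on $\mathbb R^p$ has $p+k$ registers and tolerates $f$, then*
$$f<(4k+2)\,N^{1-1/(2k)}.$$
*With $p$ registers it cannot tolerate $1$. In any dimension, an $m$-window algorithm with $m\ge2$ that tolerates $f$ satisfies*
$$f<(4m-2)\,N^{1-1/(2m-2)}.$$

*Proof.* Choose $\frac12<\gamma_1<\dots<\gamma_p<1$ and put $x_0=(r_{\gamma_1},\dots,r_{\gamma_p})$. Use the arena centered at $x_0$ with $\alpha=\frac14$ and $\omega=\frac12$. Initially $g_c\equiv0$ and $P=\{0\}$, so $x_0$ is hidden at cost $0$. Play $S_k$ with base cost $0$.

Whenever $P$ meets $B$, the coordinates of a point in $P\cap B$ supply the $p$ known scales $\gamma_1,\dots,\gamma_p$. The state is then $k$-loaded. Whenever $P$ misses $B$, (5) shows that $x_0$ is again hidden at cost $0$, and we restart $S_k$.

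At time $N$, Lemma 8 therefore gives a point $x$ hidden at cost at most $H_k(N)$. If $f\ge H_k(N)$, then
$$G_f(x)<d(x,P)\le d(x,F(\sigma_N)).$$
Taking scales in (2) gives the opposite inequality. Hence $f<H_k(N)$. For $k=0$, this says $f<1$.

For $k\ge1$, put $\nu=N^{1/(2k)}$. If $\nu<4$, the asserted bound exceeds $N$, and no algorithm tolerates $N$. Otherwise take $b=\lfloor\nu\rfloor-1\ge\nu/2$. Then
$$H_k(N)\le\frac{2kN}{b}+2(b+1)^{2k-1}\le(4k+2)\frac N\nu .$$

Finally, restrict an $m$-window algorithm to inputs on the first coordinate axis, and take the first coordinate of its output. This is a scalar algorithm with $m$ registers and at least the same tolerance. Apply the bound with $p=1$ and $k=m-1$. ∎

## VI. Examples

### A. The Window of ORLR

Let $m\ge3$. Set the first $\lfloor m/2\rfloor+1$ estimates equal to some $v\ne\beta_*$, and all later estimates equal to $\beta_*$. The copies of $v$ form the dominating set of ORLR, which has radius zero and is never evicted. The remaining slots are too few to form another such set, so the output is always $v$.

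Thus ORLR tolerates at most $\lfloor m/2\rfloor$ bad estimates, however long the stream is. The table compares this with the optimum.

| Window size | ORLR tolerates at most | Optimal tolerance |
|---|---|---|
| 3 | 1 | $\Theta(N^{3/4})$ |
| 5 | 2 | $\Theta(N^{7/8})$ |
| 7 (the default in [1]) | 3 | $\Theta(N^{11/12})$ |

### B. Streams of Raw Batches

Take a fixed design $X\in\mathbb R^{p\times n}$ with $XX^T=nI$, and responses $y^{(t)}=X^T\beta_t$. A good $\beta_t$ gives an uncorrupted batch whose dense noise has root mean square at most $\epsilon$. A bad one gives a corrupted batch.

Each batch is a linear function of $\beta_t$. Theorem 9 therefore also applies to definable regression algorithms that read the raw batches, provided they must handle worst-case dense noise of unknown size. It makes no claim about independent Gaussian noise.

## VII. Conclusion

For deterministic one-pass consolidation with o-minimal updates and unknown accuracy, $p+k$ registers tolerate $\Theta(N^{1-1/(2k)})$ arbitrarily placed corrupted estimates, for fixed $p,k\ge1$. A window of $m\ge2$ estimates tolerates $\Theta(N^{1-1/(2m-2)})$. The online guarantee of [1] can therefore be extended to polynomially many corruptions, but no fixed window reaches the constant fraction tolerated by the distributed algorithm.

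The lower bound uses inputs of very different magnitudes. It does not cover bounded-precision data, known $\epsilon$, or private randomness. The algorithms are designed to establish the exponent rather than for numerical use. The leading constants and the best error factor remain open.
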